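\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\Z}{\mathcal Z^\star}
\DeclareMathOperator{\dist}{dist}

\title{Restarted Halpern PDHG on the Homogeneous Self-Dual Embedding:\\
A Short Convergence Proof via Rescaling and a Displacement Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The linear programming solver H-PDLP of Lu and Tang runs a restarted reflected Halpern iteration on a homogeneous self-dual embedding. Their main theorem states that, with fixed-frequency restarts, the iterates converge linearly, and that the limit is nonzero for an explicit starting point. We give a short, self-contained proof of this theorem with the same hypotheses and constants. Multiplying the $t$-th Halpern iterate by $t+1$ turns the method into the plain iteration of a single nonexpansive map. The steps of such an iteration never get longer, and this yields the sharp residual bound with no potential function. Moreover, the iterates stay in a translate of one polyhedral cone, and one inner product shows that this translate misses the origin. No optimal solution or infeasibility certificate has to be constructed. The same cone supplies the error bound that determines the restart length.
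\end{abstract}

\section{Introduction}
\label{sec:intro}

A solver for linear programming (LP) has to handle solvable, infeasible, and unbounded instances. A homogeneous self-dual (HSD) embedding~\cite{ye1994} treats all three through one conic system. Lu and Tang~\cite{lu2026} recently combined such an embedding with a generalization of the primal-dual hybrid gradient method (PDHG) and the restarted reflected Halpern iteration. Their convergence theorem~\cite[Theorem~1]{lu2026} says that each restart cycle reduces the distance to the solution set by a factor of at least $e$, that the iterates converge at this rate, and that a suitable initialization rules out the trivial limit zero.

The existing proof combines Hoffman's error bound with two substantial ingredients.
(1) It imports Lieder's sharp residual bound for the Halpern iteration~\cite{lieder2021}, which is proved by a weighted sum of inequalities or by a potential function with time-dependent coefficients.
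(2) To exclude the limit zero, it describes the dual cones by support functions, uses LP duality to build a nontrivial solution in each of the three cases above, and bounds the inner products of the iterates with that solution.

This paper shows that homogeneity and skew-symmetry replace each ingredient by a few lines. Its contributions are as follows.
\begin{enumerate}
    \item We derive the sharp residual bound from the fact that the steps of an iterated nonexpansive map do not get longer (Proposition~\ref{prop:residual}).

    \item We exclude the limit zero by one inner product, without distinguishing the status of the LP (Proposition~\ref{prop:init}).

    \item We deduce the full theorem (Theorem~\ref{thm:main}) using only textbook facts about convex cones. In particular, the required case of Hoffman's bound is proved here (Lemma~\ref{lem:error}), and no result of~\cite{lu2026} is assumed.
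\end{enumerate}

The embedding, the algorithm, the starting point, and the theorem are all due to Lu and Tang. Our aim is only to simplify the proof.

\subsection{Related literature}
\label{subsec:work}

The relevant earlier work concerns the Halpern iteration, restart schemes, and the trivial solution of homogeneous embeddings.

\paragraph{Residual bounds for the Halpern iteration.}
Lieder~\cite{lieder2021} obtained the sharp Hilbert-space rate of Halpern's method~\cite{halpern1967} by performance estimation, and Kim~\cite{kim2021} obtained it for an equivalent proximal method. The shortest proofs we know use the potential function of Diakonikolas~\cite{diakonikolas2020}; see also~\cite{park2022}. A recent systematic search for simple proofs also arrives at a potential function for Kim's method~\cite{thomsen2026}. Arguments that compare successive iterates by the triangle inequality, such as~\cite{sabach2017}, use different anchoring weights and give a larger constant, so they do not yield the theorem considered here.

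The rescaling we use is not new. For positively homogeneous maps, the link between Halpern iterates and the nonlinear sums $S_{t+1}x=x+T(S_tx)$ goes back, to our knowledge, to the ergodic theory of Lin and Wittmann~\cite{lin1991,wittmann1992}. Its affine form appears in~\cite[Proposition~1]{lu2024}, and a scalar example in~\cite[Remark~5]{liu2026}. We have not seen it used to obtain the sharp residual bound for a nonlinear map.

\paragraph{Restarts and error bounds.}
Applegate et al.~\cite{applegate2023} combined restarts with Hoffman's bound~\cite{hoffman1952} to obtain linear convergence of primal-dual methods for LP. Lu and Yang~\cite{lu2024} did so for the Halpern iteration, and their analysis is the basis of~\cite{lu2026}; extensions appear in~\cite{liu2026}. Our final step, from the residual bound to the convergence of the iterates, follows~\cite[Theorem~1 and Lemma~2]{lu2024}. Our proof of the error bound specializes the classical proof of Hoffman's theorem through Carath\'eodory's theorem.

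\paragraph{Avoiding the trivial solution.}
The analyses in~\cite{odonoghue2016}, \cite[Lemma~5.1]{odonoghue2021}, \cite{banjac2026}, and~\cite[Proposition~2]{lu2026} all rely on a solution that has a positive inner product with the starting point. We work on the dual side, with the cone of directions in which the iterates can move. The use of skew-symmetry in this step is in the spirit of Tucker's theorem on skew-symmetric systems~\cite{tucker1956}.

\section{Preliminaries}
\label{sec:prelim}

This section fixes notation and lists the facts we cite (Section~\ref{subsec:notation}). It then recalls from~\cite{lu2026} the embedding (Section~\ref{subsec:hsd}) and the algorithm (Section~\ref{subsec:algo}).

\subsection{Notation and standard facts}
\label{subsec:notation}

For a symmetric matrix $M\succ0$, we write $\langle u,v\rangle_M:=u^\top Mv$, with associated norm $\|\cdot\|_M$ and distance $\dist_M$. The dual of a cone $\mathcal C$ is $\mathcal C^*:=\{k:k^\top w\geq0\text{ for all }w\in\mathcal C\}$. We use the following facts in finite dimension~\cite{moreau1962,rockafellar1970,schrijver1986}.
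\begin{itemize}
    \item \emph{Minkowski--Weyl.} A cone is defined by finitely many homogeneous linear inequalities if and only if it is finitely generated. Such a cone is called polyhedral. It is closed, its dual is polyhedral, and $\mathcal C^{**}=\mathcal C$.
    \item \emph{Carath\'eodory.} Each point of a finitely generated cone is a nonnegative combination of linearly independent generators.
    \item \emph{Moreau.} Let $\mathcal C$ be a closed convex cone, and let $p$ be the point of $\{z:\langle d,z\rangle_M\geq0\text{ for all }d\in\mathcal C\}$ nearest to $u$ in the $M$-norm. Then $p-u\in\mathcal C$ and $\langle p-u,p\rangle_M=0$.
\end{itemize}

\subsection{Linear programming and the box-cone embedding}
\label{subsec:hsd}

Consider the LP
\[
    \min_x\ c^\top x
    \qquad\text{subject to}\qquad
    Ax\in\mathcal S:=[\ell_c,u_c],\quad x\in\mathcal X:=[\ell_v,u_v],
\]
where both boxes are nonempty and may have infinite bounds. The LP may be infeasible or unbounded. The \emph{box cone} of $\mathcal X$ is
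\[
    \K_v:=\operatorname{cl}\{(\tau,x):\tau>0,\ x\in\tau\mathcal X\}
    =\{(\tau,x):\tau\geq0,\ \ell_v\tau\leq x\leq u_v\tau\},
\]
where inequalities with an infinite bound are omitted. The box cone $\K_c$ of $\mathcal S$ is defined in the same way. In the variables $z=(\tau,x,\alpha,y)$, put
\[
    Q:=\begin{bmatrix}
        0&-c^\top&-1&0\\
        c&0&0&-A^\top\\
        1&0&0&0\\
        0&A&0&0
    \end{bmatrix},
    \qquad
    \K:=\K_v\times\K_c^*,
    \qquad
    \Z:=\{z\in\K:Qz\in\K^*\}.
\]
The HSD embedding asks for a point of $\Z$. The matrix $Q$ is skew-symmetric, and the cones $\K$, $\K^*=\K_v^*\times\K_c$, and $\Z$ are polyhedral.

\subsection{Generalized PDHG and the restarted reflected Halpern iteration}
\label{subsec:algo}

Fix step sizes $\mu,\eta,\sigma>0$ with $\mu\sigma<1$ and $\eta\sigma\|A\|_2^2<1$, so that
\[
    P:=\begin{bmatrix}
        \mu^{-1}&0&-1&0\\
        0&\eta^{-1}I&0&-A^\top\\
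        -1&0&\sigma^{-1}&0\\
        0&-A&0&\sigma^{-1}I
    \end{bmatrix}\succ0.
\]
The generalized PDHG point $u=T(z)$ solves $0\in Qu+N_{\K}(u)+P(u-z)$, where $N_{\K}$ denotes the normal cone. Because $\K$ is a cone, this means
\begin{equation}
    u\in\K,\qquad k:=Qu+P(u-z)\in\K^*,\qquad k^\top u=0.
    \label{eq:T}
\end{equation}
There is exactly one such $u$. Indeed, with $\Pi_{\K}$ the Euclidean projection, the solutions are the fixed points of $u\mapsto\Pi_{\K}\bigl(u-\epsilon(Qu+P(u-z))\bigr)$. This map is a contraction for small $\epsilon>0$, since the symmetric part of $Q+P$ is positive definite.

Let $R:=2T-I$. From a starting point $z^{0,0}$, with cycle lengths $t_n$, the method computes
\begin{equation}
    z^{n,t+1}:=\frac{t+1}{t+2}\,R(z^{n,t})+\frac{1}{t+2}\,z^{n,0}
    \quad(0\leq t<t_n),
    \qquad
    z^{n+1,0}:=T(z^{n,t_n}).
    \label{eq:iteration}
\end{equation}

\section{The PDHG Operator and Its Displacement Cone}
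\label{sec:cone}

We first record the standard properties of $R$ (Section~\ref{subsec:reflection}). We then introduce a cone that contains every displacement $T(z)-z$ (Section~\ref{subsec:displacement}) and read off the error bound from it (Section~\ref{subsec:error}).

\subsection{The reflected operator}
\label{subsec:reflection}

\begin{lem}
\label{lem:R}
The map $R$ satisfies $R(\lambda z)=\lambda R(z)$ for $\lambda\geq0$, fixes every point of $\Z$, and is nonexpansive in the $P$-norm.
\end{lem}

\begin{proof}
The conditions \eqref{eq:T} are preserved when $(z,u,k)$ is multiplied by $\lambda\geq0$. For $z\in\Z$, they hold with $u=z$ and $k=Qz$. Finally, if $(z,u,k)$ and $(z',u',k')$ both satisfy \eqref{eq:T}, then $(u-u')^\top Q(u-u')=0$ gives
\begin{align*}
    \|R(z)-R(z')\|_P^2-\|z-z'\|_P^2
    &=4\bigl\langle (u-z)-(u'-z'),\,u-u'\bigr\rangle_P\\
    &=4(k-k')^\top(u-u')
    =-4\bigl(k^\top u'+(k')^\top u\bigr)\leq0.\qedhere
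\end{align*}
\end{proof}

Call a set \emph{invariant} if it is closed, convex, and mapped into itself by $R$. Since $T=\frac12(I+R)$, the method \eqref{eq:iteration} only applies $R$ and takes convex combinations. Hence an invariant set that contains $z^{n,0}$ contains all later iterates.

\subsection{The displacement cone}
\label{subsec:displacement}

Define
\[
    \D:=\{P^{-1}(k-Qw):k\in\K^*,\ w\in\K\}.
\]
This cone is finitely generated, hence closed, and \eqref{eq:T} shows that
\begin{equation}
    T(z)-z\in\D\qquad\text{for every }z.
    \label{eq:displacement}
\end{equation}
For $d=P^{-1}(k-Qw)$, skew-symmetry gives
\begin{equation}
    \langle d,z\rangle_P=k^\top z+w^\top Qz.
    \label{eq:pairing}
\end{equation}
The right-hand side is nonnegative for all $k\in\K^*$ and $w\in\K$ exactly when $z\in\K$ and $Qz\in\K^*$. Therefore,
\begin{equation}
    \Z=\{z:\langle d,z\rangle_P\geq0\text{ for all }d\in\D\}.
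    \label{eq:dual}
\end{equation}

\subsection{The error bound}
\label{subsec:error}

The restart length in~\cite{lu2026} is defined through a constant $C_P$ satisfying the following case of Hoffman's bound.

\begin{lem}
\label{lem:error}
There is a constant $C_P>0$ such that
\begin{equation}
    \dist_P(u,\Z)\leq C_P\dist_{P^{-1}}(Qu,\K^*)
    \qquad\text{for every }u\in\K.
    \label{eq:error}
\end{equation}
\end{lem}

\begin{proof}
Fix finitely many generators $d_i=P^{-1}(k_i-Qw_i)$ of $\D$, with $k_i\in\K^*$ and $w_i\in\K$. On the span of each linearly independent subfamily, $d_i\mapsto w_i$ defines a linear map. Let $C_P>0$ bound the $P$-operator norms of these finitely many maps. By Carath\'eodory's theorem, each $d\in\D$ equals $P^{-1}(k-Qw)$ for some $k\in\K^*$ and $w\in\K$ with $\|w\|_P\leq C_P\|d\|_P$.

Let $p$ be the point of $\Z$ nearest to $u$ in the $P$-norm. By \eqref{eq:dual} and Moreau's theorem, $d:=p-u$ lies in $\D$ and $\langle d,p\rangle_P=0$. Choose $k$ and $w$ as above. For every $q\in\K^*$, \eqref{eq:pairing} gives
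\[
    \|d\|_P^2=-\langle d,u\rangle_P=-k^\top u-w^\top Qu
    \leq w^\top(q-Qu)
    \leq C_P\|d\|_P\,\|q-Qu\|_{P^{-1}}.
\]
Minimizing over $q$ proves \eqref{eq:error}.
\end{proof}

\section{Convergence of Halpern PDHG on the Embedding}
\label{sec:convergence}

We now give the two short arguments announced in the introduction, one for the initialization (Section~\ref{subsec:init}) and one for the residual (Section~\ref{subsec:residual}). Both hold for arbitrary cycle lengths. The theorem follows in Section~\ref{subsec:main}.

\subsection{Initialization and exclusion of the origin}
\label{subsec:init}

\begin{prop}
\label{prop:init}
Let $x^\circ\in\mathcal X$ and $s^\circ\in\mathcal S$, and set
\begin{equation}
    z^{0,0}:=P^{-1}\bigl(1+c^\top x^\circ,\ -c,\ 0,\ s^\circ-Ax^\circ\bigr).
    \label{eq:anchor}
\end{equation}
Then $z^{0,0}+\D$ is an invariant set that contains $z^{0,0}$ but not the origin.
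\end{prop}

\begin{proof}
The set is invariant and contains $z^{0,0}$ because $\D$ is a closed convex cone and $R(z)-z\in\D$ by \eqref{eq:displacement}. Put
\[
    a:=(1,x^\circ,0,0)\in\K,
    \qquad
    b:=(1,0,1,s^\circ)\in\K^*,
\]
where $(1,0)\in\K_v^*$ because $\tau\geq0$ on $\K_v$. Since $Qa=(-c^\top x^\circ,c,1,Ax^\circ)$, we have $Pz^{0,0}=b-Qa$. If $0\in z^{0,0}+\D$, then $Q(a+w)=b+k$ for some $w\in\K$ and $k\in\K^*$. This gives the contradiction
\[
    0=(a+w)^\top Q(a+w)=(a+w)^\top(b+k)\geq a^\top b=1.\qedhere
\]
\end{proof}

\subsection{The residual bound by rescaling}
\label{subsec:residual}

\begin{prop}
\label{prop:residual}
For every starting point, every $n\geq0$, and $0\leq t\leq t_n$,
\[
    \|T(z^{n,t})-z^{n,t}\|_P\leq\frac{\dist_P(z^{n,0},\Z)}{t+1}.
\]
\end{prop}

\begin{proof}
Iterate the nonexpansive map $v\mapsto z^{n,0}+R(v)$ from the origin:
\begin{equation}
    v^{-1}:=0,\qquad v^{t+1}:=z^{n,0}+R(v^t).
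    \label{eq:picard}
\end{equation}
By \eqref{eq:iteration} and the homogeneity of $R$, we have $v^t=(t+1)z^{n,t}$ for $0\leq t\leq t_n$. Thus
\[
    v^{t+1}-v^t=z^{n,0}+2d,
    \qquad\text{where}\quad
    d:=(t+1)\bigl(T(z^{n,t})-z^{n,t}\bigr)\in\D.
\]
By nonexpansiveness, no step of \eqref{eq:picard} is longer than the first, so $\|z^{n,0}+2d\|_P\leq\|z^{n,0}\|_P$. Squaring and using \eqref{eq:dual}, we obtain for every $z^\star\in\Z$
\[
    \|d\|_P^2\leq-\langle d,z^{n,0}\rangle_P
    \leq\langle d,z^\star-z^{n,0}\rangle_P
    \leq\|d\|_P\,\|z^\star-z^{n,0}\|_P.
\]
Hence $\|d\|_P\leq\dist_P(z^{n,0},\Z)$.
\end{proof}

\subsection{Linear convergence to a nonzero solution}
\label{subsec:main}

\begin{thm}[Fixed-frequency restart; Lu and Tang~\cite{lu2026}]
\label{thm:main}
Let $C_P>0$ be any constant satisfying \eqref{eq:error}, and let $\gamma_P:=(1+C_P)^{-1}$. Run \eqref{eq:iteration} from any $z^{0,0}$ with $t_n=\lceil e/\gamma_P\rceil$ for all $n$. Then
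\begin{equation}
    \dist_P(z^{n,0},\Z)\leq e^{-n}\dist_P(z^{0,0},\Z),
    \qquad n\geq0,
    \label{eq:rate}
\end{equation}
and there is a point $z^\infty\in\Z$ with
\begin{equation}
    \|z^{n,t}-z^\infty\|_P\leq2e^{-n}\dist_P(z^{0,0},\Z),
    \qquad n\geq0,\quad 0\leq t\leq t_n.
    \label{eq:limit}
\end{equation}
For the starting point \eqref{eq:anchor}, the limit $z^\infty$ is nonzero.
\end{thm}

\begin{proof}
Write $\delta_n:=\dist_P(z^{n,0},\Z)$. Take $z=z^{n,t_n}$ and $u=z^{n+1,0}$ in \eqref{eq:T}. Since $k\in\K^*$ and $k-Qu=P(u-z)$, the bound \eqref{eq:error} and Proposition~\ref{prop:residual} give
\[
    \delta_{n+1}\leq C_P\|k-Qu\|_{P^{-1}}
    =C_P\|u-z\|_P
    \leq\frac{C_P}{t_n+1}\,\delta_n
    \leq\frac{\delta_n}{e}.
\]
This proves \eqref{eq:rate}.

Let $\mathcal B_n$ be the closed $P$-ball of radius $\delta_n$ centered at the point of $\Z$ nearest to $z^{n,0}$. It is invariant by Lemma~\ref{lem:R}, so it contains $z^{n,0}$ and all later iterates. Its diameter $2\delta_n$ tends to zero. Hence the iterates converge to a point $z^\infty$ that lies in every $\mathcal B_n$, which gives \eqref{eq:limit}. The centers of the balls also converge to $z^\infty$, so $z^\infty\in\Z$.

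Finally, under \eqref{eq:anchor}, Proposition~\ref{prop:init} places all iterates, and hence $z^\infty$, in a closed set that misses the origin.
\end{proof}

The theorem also holds if $\gamma_P>0$ is instead any sharpness constant, that is, if $\gamma_P\dist_P(z,\Z)\leq\|T(z)-z\|_P$ for all $z$. Only the first display of the proof changes: $T$ is nonexpansive and fixes $\Z$, so $\delta_{n+1}\leq\dist_P(z^{n,t_n},\Z)\leq\delta_n/(\gamma_P(t_n+1))\leq\delta_n/e$.

\section{Comparison with Earlier Proofs}
\label{sec:comparison}

This section identifies the work that has been removed. Nothing in it is needed for the proof.

\paragraph{The residual bound.}
Drop the index $n$ and write $g^t:=z^t-T(z^t)$. The potential-function proof~\cite{diakonikolas2020,park2022} introduces, up to normalization,
\[
    V_t:=t(t+1)\|g^t\|_P^2+(t+1)\langle g^t,z^t-z^0\rangle_P.
\]
It expands the recursion to verify the identity
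\[
    V_t-V_{t+1}=(t+1)(t+2)\Bigl(\langle g^{t+1}-g^t,z^{t+1}-z^t\rangle_P-\|g^{t+1}-g^t\|_P^2\Bigr),
\]
deduces $V_t\leq0$ from firm nonexpansiveness, and then compares with a fixed point. Proposition~\ref{prop:residual} needs neither the potential nor the identity. It also explains them in this setting: \eqref{eq:T} gives $\langle g^t,T(z^t)\rangle_P=0$, and therefore
\[
    4V_t=\|v^{t+1}-v^t\|_P^2-\|z^0\|_P^2.
\]
The decrease of $V_t$ thus says only that the steps of \eqref{eq:picard} do not get longer. This shortcut depends on homogeneity, which the embedding always has. It does not reprove Lieder's theorem for general nonexpansive maps.

\paragraph{The nonzero limit.}
In~\cite{lu2026}, this part of the theorem rests on the support-function formula for dual box cones (Lemma~1 there), the three-case construction of a solution from LP duality and Farkas certificates (Corollary~1), and an initial inner-product estimate propagated through both loops (Proposition~2). Our Proposition~\ref{prop:init} replaces this whole chain. Polyhedrality enters it only through the closedness of $\D$. That fact is the geometric core of Farkas' lemma, and it is already used for the error bound, so the nonzero limit requires no further theory.

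\section{Conclusion}
\label{sec:concl}

We gave a self-contained proof of the convergence theorem of Lu and Tang with its original constants. The rate comes from viewing each Halpern cycle as a rescaled fixed-point iteration. The nonzero limit comes from an invariant translate of the displacement cone. The box structure was used only to write $Pz^{0,0}=b-Qa$ with $a\in\K$, $b\in\K^*$, and $a^\top b>0$. The same proof therefore applies to every polyhedral cone $\K$, every skew-symmetric $Q$, every $P\succ0$, and every starting point of this form. As in~\cite{lu2026}, the result assumes fixed step sizes and exact evaluation of $T$, and it does not assert that the nonzero limit encodes an optimal solution or an infeasibility certificate.

\begin{thebibliography}{99}

\bibitem{applegate2023}
D.~Applegate, O.~Hinder, H.~Lu, and M.~Lubin, \emph{Faster first-order primal-dual methods for linear programming using restarts and sharpness}, Math. Program. \textbf{201} (2023), 133--184.

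\bibitem{banjac2026}
G.~Banjac, \emph{Homogeneous self-dual embedding via perspective functions}, arXiv:2607.22278 (2026).

\bibitem{thomsen2026}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor, \emph{Finding simple proofs for first-order optimization}, arXiv:2607.08753 (2026).

\bibitem{diakonikolas2020}
J.~Diakonikolas, \emph{Halpern iteration for near-optimal and parameter-free monotone inclusion and strong solutions to variational inequalities}, Conference on Learning Theory, 2020; arXiv:2002.08872.

\bibitem{halpern1967}
B.~Halpern, \emph{Fixed points of nonexpanding maps}, Bull. Amer. Math. Soc. \textbf{73} (1967), 957--961.

\bibitem{hoffman1952}
A.~J. Hoffman, \emph{On approximate solutions of systems of linear inequalities}, J. Res. Nat. Bur. Standards \textbf{49} (1952), 263--265.

\bibitem{kim2021}
D.~Kim, \emph{Accelerated proximal point method for maximally monotone operators}, Math. Program. \textbf{190} (2021), 57--87.

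\bibitem{lieder2021}
F.~Lieder, \emph{On the convergence rate of the Halpern-iteration}, Optim. Lett. \textbf{15} (2021), 405--418.

\bibitem{lin1991}
M.~Lin and R.~Wittmann, \emph{Pointwise ergodic theorems for certain order preserving mappings in $L^1$}, Almost Everywhere Convergence II (A.~Bellow and R.~L. Jones, eds.), Academic Press, 1991, pp.~191--207.

\bibitem{liu2026}
B.~Liu, J.~Cao, W.~Yin, and Z.~Wen, \emph{Restarted reflected Halpern acceleration for augmented primal-dual methods}, arXiv:2606.16552 (2026).

\bibitem{lu2026}
H.~Lu and B.~Tang, \emph{H-PDLP: GPU-accelerated linear programming via generalized PDHG and homogeneous self-dual embedding}, arXiv:2610.17695 (2026).

\bibitem{lu2024}
H.~Lu and J.~Yang, \emph{Restarted Halpern PDHG for linear programming}, arXiv:2407.16144 (2024).

\bibitem{moreau1962}
J.-J. Moreau, \emph{D\'ecomposition orthogonale d'un espace hilbertien selon deux c\^ones mutuellement polaires}, C. R. Acad. Sci. Paris \textbf{255} (1962), 238--240.

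\bibitem{odonoghue2021}
B.~O'Donoghue, \emph{Operator splitting for a homogeneous embedding of the linear complementarity problem}, SIAM J. Optim. \textbf{31} (2021), 1999--2023.

\bibitem{odonoghue2016}
B.~O'Donoghue, E.~Chu, N.~Parikh, and S.~Boyd, \emph{Conic optimization via operator splitting and homogeneous self-dual embedding}, J. Optim. Theory Appl. \textbf{169} (2016), 1042--1068.

\bibitem{park2022}
J.~Park and E.~K. Ryu, \emph{Exact optimal accelerated complexity for fixed-point iterations}, International Conference on Machine Learning, 2022.

\bibitem{rockafellar1970}
R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{sabach2017}
S.~Sabach and S.~Shtern, \emph{A first order method for solving convex bilevel optimization problems}, SIAM J. Optim. \textbf{27} (2017), 640--660.

\bibitem{schrijver1986}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}, Wiley, 1986.

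\bibitem{tucker1956}
A.~W. Tucker, \emph{Dual systems of homogeneous linear relations}, Linear Inequalities and Related Systems, Ann. of Math. Stud. 38, Princeton University Press, 1956, pp.~3--18.

\bibitem{wittmann1992}
R.~Wittmann, \emph{Approximation of fixed points of nonexpansive mappings}, Arch. Math. \textbf{58} (1992), 486--491.

\bibitem{ye1994}
Y.~Ye, M.~J. Todd, and S.~Mizuno, \emph{An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm}, Math. Oper. Res. \textbf{19} (1994), 53--67.

\end{thebibliography}

\end{document}
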